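\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\PD}{\textsc{Priced} $p$-\textsc{Difr}}
\newcommand{\UDM}{\textsc{Unit Disk Multicover}}

\title{Priced Illusion Elimination and Weighted Multicover with Unit Disks:\\
A Quasi-Polynomial Approximation Scheme and a Conditional Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent of a directed social network is under $p$-illusion if fewer than a $p$ fraction of the agents it follows are blue. We study the cheapest recoloring that removes all illusions when agents have prices and the network is spatial. The $n$ agents are given as points in the plane, each has one of $K$ types, and each follows all agents of its chosen types within distance one. For $K=1$ this is a form of weighted set multicover with unit disks and unbounded demands, for which, to our knowledge, only constant-factor approximations were known. We give a deterministic $(1+\eps)$-approximation for both problems in time $2^{(K\log n/\eps)^{O(1)}}$. We also give evidence that quasi-polynomial time is necessary, already for $K=1$. For some constant $\eps_0>0$, a polynomial-time $(1+\eps_0)$-approximation for either problem would solve $3$-SAT with $m$ clauses in time $2^{m^{2/3}\polylog m}$. In contrast, weighted unit disk cover with demands one is known to have a PTAS. Our algorithm rests on a separator theorem for unit disks that is proved in the space of lines.
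\end{abstract}

\section{Introduction}

People judge how popular an opinion is from the opinions they see. When these are unrepresentative, a minority view can look dominant to almost everyone. This is the \emph{majority illusion} \cite{LYW}. A campaign can correct the impression by persuading some agents, and we would like to know how cheaply this can be done.

Jana and Roy \cite{JR} posed the question for directed networks. Each agent is red or blue, and an edge $(v,u)$ means that $v$ follows $u$. Fix a rational $p\in(0,1)$. An agent is \emph{under $p$-illusion} if fewer than a $p$ fraction of its out-neighbors are blue. Their problem $p$-\textsc{Difr} asks for the fewest recolorings that leave nobody under $p$-illusion. They proved it NP-hard on directed grids for $p=1/2$, and gave algorithms for trees, planar networks and other sparse classes. They then asked how well it can be approximated, and which further structures help.

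One reason they give for studying grids and planar graphs is that influence depends on where people live. However, networks formed by proximity need not be sparse. A crowded district is a clique, and an agent there may need many of its neighbors to be recolored. We therefore study proximity networks directly.

\begin{definition}
In a \emph{$K$-type unit disk network}, every agent has a position in $\mathbb{Q}^2$, a type in $\{1,\dots,K\}$, and a set of types that it follows. There is an edge $(v,u)$ if and only if $u\ne v$, their distance is at most $1$, and $v$ follows the type of $u$.
\end{definition}

Unit disk graphs are $1$-type networks. With more types, influence can be asymmetric in many ways. For example, every directed grid is a $5$-type network: give $(x,y)$ the type $x+2y$ modulo $5$, so that the four neighbors of a vertex have distinct types. Since some people are harder to persuade than others, we also give each agent a price.

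\begin{tcolorbox}[colback=gray!10!white,colframe=black,boxrule=0.4pt]
\PD:\\
\textbf{Input:} A $K$-type unit disk network with its positions and types, a red/blue coloring, and a positive price for each agent.\\
\textbf{Task:} Recolor a set of agents of minimum total price so that no agent is under $p$-illusion.
\end{tcolorbox}

Behind this problem lies a basic question of geometric optimization.

\begin{tcolorbox}[colback=gray!10!white,colframe=black,boxrule=0.4pt]
\UDM:\\
\textbf{Input:} Closed unit disks with positive prices, and points $z$, called \emph{clients}, with nonnegative integer demands $d(z)$.\\
\textbf{Task:} Choose a subset of the disks of minimum total price so that each client $z$ lies in at least $d(z)$ chosen disks.
\end{tcolorbox}

\subsection{Our Contribution.}

We show that both problems have a quasi-polynomial time approximation scheme and that, under a standard kind of assumption on $3$-SAT, neither has a polynomial-time one (a PTAS).

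\textbf{Lower Bound.} There is a constant $\eps_0>0$ such that a $(1+\eps_0)$-approximation in time $2^{O(\log^c n)}$, $c\ge1$, solves $3$-SAT with $m$ clauses in time $2^{m^{2c/3}\polylog m}$ (Theorem~\ref{thm:hard}). This holds with one type and for every rational $p\in(0,1)$. Suppose that $3$-SAT has no $2^{O(m^{1-\eta})}$ time algorithm for any $\eta>0$. Then there is no PTAS, and not even a $(1+\eps_0)$-approximation in time $n^{(\log n)^{0.49}}$. The reduction uses both unequal prices and large demands.

\textbf{Approximation Scheme.} We compute a $(1+\eps)$-approximation deterministically in time $2^{(K\log n/\eps)^{O(1)}}$ (Theorem~\ref{thm:qptas}). Prices and demands are arbitrary, every demand is met in full, and the radius is not enlarged. Some dependence on $K$ is needed, as every directed graph is an $n$-type network.

\textbf{Techniques.} Both results come from one phenomenon. To a client with a large demand, a few expensive disks are negligible next to many cheap ones. So a client can in effect ignore all disks above some price, and different clients can ignore different disks. This destroys the planarity on which approximation schemes for disks usually rely. The reduction uses it to pass logarithmically many wires across each other.

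The algorithm needs a replacement for planarity. Draw the line through a client and the center of a disk containing it. We show that, if no client lies in too many disks, this line changes little along most short chains of incidences. We can therefore separate the instance by a ball \emph{in the space of lines} (Lemma~\ref{lem:sep}). A recursion then meets all demands up to a small relative error, and a linear program removes that error at little cost.

\subsection{Related Works.}

Eliminating illusion has also been studied with edge edits \cite{Grandi,Dippel}, with recoloring in undirected graphs \cite{Fio}, and with vertex deletion \cite{FM}.

For covering with disks and demands one, there is a PTAS without prices \cite{MR}, a quasi-polynomial scheme with prices \cite{MRR}, and a PTAS with prices when the disks are unit disks \cite{LJ}. For arbitrary demands without prices, there are a constant-factor approximation \cite{CCH} and a $(2+\eps)$-approximation \cite{RR}. With both prices and arbitrary demands, the closest earlier result is the constant-factor approximation of Bansal and Pruhs \cite{BP}, which allows arbitrary radii. For unit disks, Theorem~\ref{thm:qptas} improves the factor to $1+\eps$ in quasi-polynomial time. Theorem~\ref{thm:hard} shows, conditionally, that the PTAS of Li and Jin \cite{LJ} does not extend to arbitrary demands.

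Our assumption on $3$-SAT is of the kind discussed in \cite{SH}; we do not use the Exponential Time Hypothesis. Encoding inequalities by slightly displaced disks goes back to Marx \cite{Marx}. Grouping variables to obtain quasi-polynomial hardness is in the spirit of \cite{AIM}, and groups of geometrically growing size also appear in the reduction of \cite{BN}. Recursing on a separator of the unknown optimum follows \cite{AW,MRR}. Our separator proof uses grid shifting \cite{HM}, the smallest-ball argument of \cite{HP}, and the vertex cover bound of \cite{BE}. Lemma~\ref{lem:list} is the multiplicative weights argument of \cite{HR}.

\section{Preliminaries}

\textbf{Notation.} Let $[n]=\{1,\dots,n\}$. For a real function $x$ and a finite set $A$, let $x(A)$ be the sum of $x$ over $A$. An agent $v$ has out-neighborhood $N^+(v)$, with $r_v$ red and $b_v$ blue members. Its \emph{deficiency} is $\mathit{def}_p(v)=\max\{0,\lceil p|N^+(v)|\rceil-b_v\}$. Several objects may share a position. Running times omit a factor polynomial in the input length.

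\subsection{Structural Properties.}

Recoloring a blue agent never helps, and recoloring a red one gives each of its followers one more blue out-neighbor. This gives the following, as in \cite{JR}.

\begin{observation}\label{obs:cover}
Recoloring a set $S$ of red agents removes all $p$-illusions if and only if $|S\cap N^+(v)|\ge\mathit{def}_p(v)$ for every agent $v$.
\end{observation}

A \emph{covering instance} has a set $X$ of \emph{sites} and a set of clients, at most $n$ of each. A site $u$ is a point with a type in $[K]$ and a price $w(u)>0$. A client $z$ is a point with a set of followed types and an integer demand $d(z)$. Let $\hat E_z$ be the set of sites of followed types within distance $1$ of $z$. We are also given $E_z\subseteq\hat E_z$, which omits at most one site. A set $S\subseteq X$ is \emph{feasible} if $|S\cap E_z|\ge d(z)$ for all $z$.

Both of our problems ask for a cheapest feasible set in such an instance. For \UDM, the sites are the disk centers. For \PD, they are the red agents, and the omitted site is the client itself.

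\begin{observation}\label{obs:prices}
At the loss of a factor $(1+\eps)^2$, we may assume that the prices are positive integers of size $O(n/\eps)$ that take only $T=O(\eps^{-1}\log(n/\eps))$ values $w_1<\dots<w_T$.
\end{observation}

\begin{proof}
Guess the largest price in an optimal solution, discard all dearer sites, and scale so that this price is $n/\eps$. Rounding prices up to integers adds at most $n\le\eps\,\OPT$ to the optimum. Now round up to the sequence $w_1=1$, $w_{i+1}=\lfloor(1+\eps)w_i\rfloor+1$. This multiplies each price by at most $1+\eps$.
\end{proof}

\section{Hardness Reductions}

Call a constraint satisfaction instance \emph{$\eps$-unsatisfiable} if every assignment violates at least an $\eps$ fraction of its constraints. A $2$-CSP has constraints on pairs of variables. We reduce from the following form of it.

\smallskip\noindent
\textsc{Order CSP}.\\
\textit{Input.} Variables with values in $[q]$, where $q\ge6$, and constraints $\pi(x)\le\pi'(x')$. Each constraint has its own functions $\pi,\pi':[q]\to[q]$.

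\begin{lemma}\label{lem:order}
For every $\eps_1>0$ there are $D$ and $\eps_2>0$ with the following property. A $2$-CSP with $m$ constraints and alphabet size $q_0$ can be turned, in polynomial time, into an \textsc{Order CSP} with $O(m)$ constraints and $q=O(q_0^2)$, in which each variable occurs between $1$ and $D$ times. Satisfiable instances stay satisfiable, and $\eps_1$-unsatisfiable instances become $\eps_2$-unsatisfiable.
\end{lemma}

\begin{proof}
Expander replacement \cite[Section~4]{Dinur} bounds the number of occurrences by a constant. It keeps the alphabet and satisfiability, and changes the number of constraints and the gap by constant factors. If some constraint allows no pair of values, output a fixed unsatisfiable instance. Otherwise, add for each constraint a variable whose value names one of its allowed pairs. Four inequalities state that this pair agrees with the two original variables. If the original constraint is violated, so is one of the four.
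\end{proof}

\subsection{Hardness of Unit Disk Multicover}

\begin{proposition}\label{prop:red}
For all $D$ and $\eps_2>0$ there is $\eps_0\in(0,1/20]$ with the following property. An \textsc{Order CSP} with $m$ constraints, in which each variable occurs between $1$ and $D$ times, can be turned in time $2^{O(m)}q^{O(1)}$ into an instance of \UDM\ and an integer $N$. If the CSP is satisfiable, then $\OPT\le17N$. If it is $\eps_2$-unsatisfiable, then $\OPT>(1+\eps_0)17N$.
\end{proposition}

\begin{proof}
Each constraint $\pi(x)\le\pi'(x')$ becomes a \emph{link}, with a \emph{left port} that belongs to $x$ and a \emph{right port} that belongs to $x'$. Each variable also gets a \emph{closing link}. Both ports of this link belong to the variable, and both its functions are the identity. Number the links $1,\dots,N$, where $N\le3m$. Link $j$ has \emph{size} $s_j=\Lambda^{N-j}$, for an integer constant $\Lambda\ge2$ chosen below.

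List the ports so that those of each variable are consecutive. Among them, the right port of the closing link comes first and its left port comes last. Each port consists of two \emph{cells} $k,k+1$ with $k$ odd, and the cells are numbered $1,\dots,4N$ in this order.

\smallskip\noindent
\textbf{Construction.} Write $e(\phi)=(\cos\phi,\sin\phi)$. Put $\omega=1/(1000N)$, $\rho=2\cos(\omega/2)$ and $\lambda=c_1(\omega/q)^5$, where $c_1>0$ is a small absolute constant. For cell $k$ let $o_k=(\rho+\frac32)e(k\omega)$ and
\begin{align*}
P_k(t)&=o_k-\tfrac32e(k\omega-t), &
Q_k(t)&=o_k-\tfrac12e(k\omega-t),\\
M_k(t)&=o_k+(\tfrac12+\lambda^3)e(k\omega-t), &
t_k(a)&=\bigl(a+\tfrac12(-1)^k\bigr)\lambda.
\end{align*}
The \emph{angle} of the port with cells $k,k+1$ is $(k+\frac12)\omega$. If link $j$ has left angle $\phi$ and right angle $\phi'$, let
\[
C_j(h)=j\lambda^2e(0)+h\lambda^3\bigl(e(\phi)-e(\phi')\bigr).
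\]
We create three kinds of unit disks.
\begin{enumerate}[label=(\roman*),noitemsep]
\item For a cell $k$ of link $j$ and $a\in[q]$, \emph{block $a$} consists of $s_j$ disks of price $1/s_j$. Their centers are $P_k(t_k(a)+i\lambda^2/s_j)$ for $i\in[s_j]$.
\item For a cell $k$ and $a\in[q]$, \emph{mask $a$} is one disk of price $3$, centered at $M_k(t_k(a))$.
\item For a link $j$ and $h\in[q]$, there are $s_j$ \emph{hub disks} with label $h$. They have price $1/s_j$ and center $C_j(h)$.
\end{enumerate}
We create three kinds of clients.
\begin{enumerate}[label=(\roman*),noitemsep]
\item The block disk centered at $P_k(t)$ has a \emph{tip client} at $Q_k(t)$, with demand $1$.
\item Let cells $k,k+1$ belong to the same variable. The unit circles about $(\rho+2)e(k\omega)$ and $(\rho+2)e((k+1)\omega)$ meet in two points; let $J$ be the one farther from the origin. Let $n_1,n_2$ be the vectors from the two centers to $J$, and let $b=|J|\sin(\omega/2)$. For $\alpha\in[q-1]$, \emph{chain client} $\alpha$ has demand $1$. Its position $z$ solves
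\[
2\langle n_1,z-J\rangle=-b\,t_k(\alpha+\tfrac12),\qquad
2\langle n_2,z-J\rangle=b\,t_{k+1}(\alpha+\tfrac12).
\]
\item Let $v=3/(2\rho)$, and let link $j$ have functions $\pi,\pi'$ and angles $\phi,\phi'$. For $\alpha\in[q]$, each of its ports has a \emph{port client} $\alpha$ with demand $s_j$. The left and right ones lie at
\[
C_j(\pi(\alpha)-\tfrac12)+e(\phi+v\alpha\lambda)
\quad\text{and}\quad
C_j(\pi'(\alpha)+\tfrac12)+e(\phi'+v\alpha\lambda).
\]
\end{enumerate}

\noindent\textbf{Properties of the construction.} We claim the following.
\begin{enumerate}[label=(P\arabic*),noitemsep]
\item A tip client of block $a$ lies in its own block disk, and in all masks of its cell except mask $a$.
\item Chain client $\alpha$ of cells $k,k+1$ lies in mask $a$ of cell $k$ if and only if $a\le\alpha$. It lies in mask $a$ of cell $k+1$ if and only if $a>\alpha$.
\item Client $\alpha$ of the port with cells $k,k+1$ lies in a disk of block $a$ of cell $k$ if and only if $\alpha<a$. It lies in a disk of block $a$ of cell $k+1$ if and only if $\alpha>a$.
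\item Port client $\alpha$ of link $j$ lies in a hub disk of link $j$ with label $h$ if and only if $h\ge\pi(\alpha)$ (left port) or $h\le\pi'(\alpha)$ (right port). It lies in all hub disks of the links $j'>j$.
\item There are no other incidences.
\end{enumerate}

First set $\lambda=0$. The centers collapse to the origin and to the points $\rho e(k\omega)$ and $(\rho+2)e(k\omega)$. The clients collapse to the points $e((k+\frac12)\omega)$, $(\rho+1)e(k\omega)$ and $J$. On a circle about the origin, distance to a client increases with the angle between them. Hence the only centers at distance $1$ from a client are these: the block and mask centers of its cell, for a tip client; the mask centers of its two cells, for a chain client; and the origin and the block centers of its two cells, for a port client. All other distances are $1+\Omega(\omega^2)$. The vectors $n_1,n_2$ form an angle $\Theta(\omega)$, so restoring $\lambda$ moves each point by $O(q\lambda/\omega)$. Thus only the pairs just listed need checking.

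For (P1), we have the exact formulas
\begin{align*}
|Q_k(t')-P_k(t)|^2&=1+\tfrac32\bigl(1-\cos(t-t')\bigr),\\
|Q_k(t')-M_k(t)|^2&=(1+\lambda^3)^2-(\tfrac12+\lambda^3)\bigl(1-\cos(t-t')\bigr).
\end{align*}
The first exceeds $1$ unless $t=t'$. The second exceeds $1$ if $|t-t'|\le\lambda^2$, and is less than $1$ if $\lambda/2\le|t-t'|\le1$.

For the rest we use the identity $|\nu+x|^2-1=2\langle\nu,x\rangle+|x|^2$, valid for unit vectors $\nu$. A chain client $z$ satisfies
\begin{align*}
|z-M_k(t_k(a))|^2-1&=b\lambda(a-\alpha-\tfrac12)+O(q^2\lambda^2/\omega^2),\\
|z-M_{k+1}(t_{k+1}(a))|^2-1&=b\lambda(\alpha+\tfrac12-a)+O(q^2\lambda^2/\omega^2).
\end{align*}
Since $b=\Theta(\omega)$, the first terms dominate, and (P2) follows.

Let $z$ be client $\alpha$ of the port with cells $k,k+1$ and angle $\phi$. Write $e^\perp(\phi)$ for the derivative of $e(\phi)$. Then $z=e(\phi)+v\alpha\lambda e^\perp(\phi)+O((q^2+N)\lambda^2)$ and $e(\phi)-P_k(0)=-e(\phi-\omega)$. For $t=O(q\lambda)$ this gives
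\[
|z-P_k(t)|^2-1=3\sin(\omega/2)(\alpha\lambda-t)+O((q^2+N)\lambda^2).
\]
For $P_{k+1}(t)$ the first term has the opposite sign. Substituting the parameters of the block disks proves (P3).

Finally, let $z$ be the left client $\alpha$ of link $j$. Then
\[
|z-C_j(h)|^2-1=2\lambda^3(\pi(\alpha)-\tfrac12-h)\bigl(1-\cos(\phi-\phi')+O(q\lambda)\bigr),
\]
where $1-\cos(\phi-\phi')=\Omega(\omega^2)$. The right port is symmetric. For $j'\ne j$ and either port,
\[
|z-C_{j'}(h)|^2-1=2(j-j')\lambda^2\cos\psi+O(q\lambda^3+N^2\lambda^4)
\]
for some $|\psi|<1/100$. This proves (P4) and completes (P5).

Whenever a client is outside a disk, its squared distance from the center is at least $1+\Omega(\omega^2\lambda^4/s_1^2)$. So we can round all coordinates to rationals of polynomial length, enlarge the common radius slightly and rescale, without changing any incidence. There are $2^{O(m)}q$ disks and clients.

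\smallskip\noindent
\textit{Forward Direction.} Take a satisfying assignment. In each cell of a variable with value $a$, choose mask $a$ and block $a$. For each link, choose the hub disks with label $\pi(a)$, where $a$ is the value at its left port. Tip and chain clients are covered, by (P1) and (P2). In a port with value $a$, the clients $\alpha\ne a$ are covered by (P3). Client $a$ is covered by (P4), because the inequality of the link holds. Each link costs $4(3+1)+1=17$.

\smallskip\noindent
\textit{Backward Direction.} Take a feasible solution of price $C$. Call a cell \emph{regular} if exactly one of its masks is chosen, and call the index of that mask its \emph{value}. By (P1), a regular cell of value $a$ contains all of block $a$, so it costs at least $4$. Any other cell has two masks or all $q$ blocks, so it costs at least $6$. A link with an irregular cell therefore costs at least $18$.

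Let $y_j$ be the price of the chosen hub disks of link $j$, and put $\nu_j=\sum_{j'>j}y_{j'}\Lambda^{j-j'}$. Later links contribute exactly $\nu_js_j$ disks to each port client of link $j$. Also $\sum_j\nu_j\le C/(\Lambda-1)$.

Suppose that all four cells of link $j$ are regular. The cells of a port have values $a\le a'$, by (P2). Call the clients $\alpha\in[a,a']$ of this port \emph{exposed}. By (P3), they lie in none of the four forced blocks. Hence an exposed client lies in at least $(1-\nu_j)s_j$ further chosen disks of link $j$, and the link costs at least $17-\nu_j$. If an exposed left client $\alpha$ and an exposed right client $\alpha'$ have $\pi(\alpha)>\pi'(\alpha')$, then no disk of link $j$ contains both. In that case the link costs at least $18-2\nu_j$.

Call a link \emph{faulty} if it has an irregular cell or such a pair of clients. If $F$ links are faulty, then
\begin{equation}\label{eq:cost}
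C\Bigl(1+\frac{2}{\Lambda-1}\Bigr)\ge17N+F.
\end{equation}
Consider a variable with no faulty link. The values of its cells are nondecreasing, by (P2). Its closing link forces the last value to be at most the first. So the values are all equal, and we assign this value to the variable. Every constraint between two such variables is satisfied. A faulty link thus spoils at most $2D$ constraints. If the CSP is $\eps_2$-unsatisfiable, then $F\ge\eps_2m/(2D)\ge\eps_2N/(6D)$. For $\Lambda$ large enough, \eqref{eq:cost} gives the proposition.
\end{proof}

\subsection{Hardness of Priced $p$-Difr}

\begin{lemma}\label{lem:net}
For every fixed rational $p\in(0,1)$, Proposition~\ref{prop:red} also holds for \PD\ on unit disk graphs in which blue is the majority color.
\end{lemma}

\begin{proof}
Put a red agent at each disk center, with the price of the disk, and a blue agent at each client. The red agents lie within $1/20$ of the points $(0,0),(2,0),(4,0)$. The clients lie within $1/20$ of $(1,0),(3,0),(5,0)$. We add agents so that each client has its demand as its deficiency.

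Write $p=a/b$ in lowest terms, and let the \emph{score} of $v$ be $a\,r_v-(b-a)b_v$. Then $\mathit{def}_p(v)=\max\{0,\lceil\text{score}/b\rceil\}$. We want client $z$ to have score $b\,d(z)$.

Consider the clients near $(x_0,0)$, for $x_0\in\{1,3,5\}$. For $h\ge1/2$, client $z$ is within distance $1$ of $(x_0,h)$ exactly when $h\le z_y+\sqrt{1-(z_x-x_0)^2}$. Perturb the second coordinates, without changing incidences, so that these thresholds are distinct. Order the clients $z_1,\dots,z_\ell$ by decreasing threshold. For each $i$ there is a rational point $(x_0,h_i)$, with $h_i\in[0.9,1.1]$, that is adjacent to $z_1,\dots,z_i$ and to no other client.

Let $\Delta_i$ be the change needed in the score of $z_i$, and let $\Delta_{\ell+1}=0$. At $(x_0,h_i)$, place red and blue agents whose total contribution to a score is $\Delta_i-\Delta_{i+1}$. Since $\gcd(a,b-a)=1$, polynomially many agents suffice. Every client now has the desired score. The new red agents get price $18N$, so no solution of price at most $(1+\eps_0)17N$ uses them.

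Finally, place large blue crowds at $(x_0,1.7)$ for $x_0\in\{1,3,5\}$ and at $(x_0,-0.7)$ for $x_0\in\{0,2,4\}$. No client is adjacent to a crowd, and every other agent is. With crowds of polynomial size, only clients are under $p$-illusion and blue is the majority. Observation~\ref{obs:cover} completes the proof.
\end{proof}

\begin{theorem}\label{thm:hard}
There is a constant $\eps_0>0$ such that the following holds for every rational $p\in(0,1)$ and every $c\ge1$. If \UDM, or \PD\ on unit disk graphs, can be approximated within $1+\eps_0$ in time $2^{O(\log^cn)}$, then $3$-SAT with $m$ clauses can be solved in time $2^{m^{2c/3}\polylog m}$.
\end{theorem}

\begin{proof}
We use the quasi-linear PCP theorem \cite[Section~8]{Dinur}. It turns the formula, in polynomial time, into a $2$-CSP with a constant alphabet and $M=m\polylog m$ constraints. This CSP is satisfiable if the formula is, and is $\eps'$-unsatisfiable otherwise, for an absolute constant $\eps'>0$.

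Split its variables into $g=\lceil M^{1/3}\rceil$ groups of size $O(M^{2/3})$, and treat each group as one variable. If two groups, possibly equal, are joined by $f$ constraints, keep $\lceil f/g\rceil$ copies of the conjunction of these constraints. There are now at most $M/g+g^2=O(M^{2/3})$ constraints, and the alphabet has size $2^{O(M^{2/3})}$. In the unsatisfiable case, every assignment violates at least $\eps'M/g$ of them, which is a constant fraction.

Lemma~\ref{lem:order}, Proposition~\ref{prop:red} and Lemma~\ref{lem:net} produce an instance of size $n=2^{O(M^{2/3})}$. A $(1+\eps_0)$-approximation for it decides the formula.
\end{proof}

The same three steps show that a PTAS would refute the Parameterized Inapproximability Hypothesis \cite{LRSZ}. Indeed, for every $\eps_1>0$, it would distinguish satisfiable from $\eps_1$-unsatisfiable $2$-CSPs in time $2^{O(m)}q_0^{O(1)}$.

\section{A Quasi-Polynomial Approximation Scheme}

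We first prove the separator theorem. We then use it to meet all demands approximately, and finally to meet them exactly.

\subsection{Separators in the Space of Lines}

The next lemma is the geometric core of the argument. Two unit disks that reach a point from clearly different directions cover all nearby points on one side of it.

\begin{lemma}\label{lem:two}
Let $0<\sigma\le1/8$ and $g(x,y)=x+\sigma y$. For points $a,a',b,c$, put $\xi=b-a$, $\zeta=c-a$ and $v=a'-a$. Suppose that
\begin{gather*}
\tfrac12\le|\xi|\le1,\quad \xi_x>0,\quad|\xi_y|\le\sigma/8,\qquad
|\zeta|\le1,\quad\zeta_y\ge2\sigma,\\
|v|\le\tfrac14,\quad|v_y|\le\sigma/8,\quad g(a')\ge g(a).
\end{gather*}
Then $a'$ is within distance $1$ of $b$ or of $c$.
\end{lemma}

\begin{proof}
It suffices to show that $2\langle v,\xi\rangle\ge|v|^2$ or $2\langle v,\zeta\rangle\ge|v|^2$. Suppose first that $v_x\ge\sigma|v_y|$. Then $|v_y\xi_y|$ and $v_y^2$ are both at most $v_x/8$. Since $\xi_x\ge0.49$,
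\[
2\langle v,\xi\rangle\ge0.73\,v_x\ge v_x/4+v_x/8\ge|v|^2.
\]
Otherwise $-\sigma v_y\le v_x<\sigma|v_y|$, so $v_y>0$ and $|v_x|\le\sigma v_y$. Then $2\langle v,\zeta\rangle\ge2\sigma v_y\ge2v_y^2\ge|v|^2$.
\end{proof}

Let a set $Y$ of sites be divided into $L$ \emph{classes}. A \emph{range} with center $z$ consists of all sites of $Y$ within distance $1$ of $z$ whose class lies in some chosen set. Different ranges may choose different sets of classes. Fix $\beta=1/1500$.

\begin{lemma}\label{lem:sep}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $0<\delta<1$ and $\theta=c_0\delta^9/L^2$. We are given a probability measure $\mu$ on $Y$ and a family of ranges, such that every site and every given range has mass at most $\theta$. Then we can find, in time polynomial in the input size and $1/\delta$, a partition $Y=Y_1\cup Z\cup Y_2$ such that
\[
\mu(Z)\le\delta,\qquad\mu(Y_1),\mu(Y_2)\le1-\beta,
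\]
and no given range meets both $Y_1$ and $Y_2$.
\end{lemma}

\begin{proof}
Call two sites \emph{adjacent} if they lie in a common given range. We find a set $A$ with $\beta\le\mu(A)\le1-\beta$ such that the adjacent pairs between $A$ and $Y\setminus A$ have a vertex cover of mass at most $\delta$. A minimum-mass vertex cover $Z$ of this bipartite graph can be computed in polynomial time. We then take $Y_1=A\setminus Z$ and $Y_2=Y\setminus(A\cup Z)$.

\smallskip\noindent
\textbf{Restricting to one square.} Let $k=\lceil24/\delta\rceil$. Consider the $k$ grids formed by the lines $x\equiv i$ and $y\equiv i\pmod k$. A site is within distance $1$ of the lines of at most six of these grids. Choose a grid for which such sites have mass at most $\delta/4$, and put them in the cover. This covers every adjacent pair that lies in two different half-open squares of the grid.

If every square has mass at most $1/2$, let $A$ be a union of squares with mass in $[1/4,3/4]$. If the sites that lie in no range have mass at least $1/4$, let $A$ be a subset of them with mass in $[1/4,3/4]$. In both cases we are done.

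Otherwise, let $Q$ be the square of mass more than $1/2$, and move its center to the origin. The sites in $Q$ and the centers of the ranges containing them lie in the disk of radius $k$. Cut this disk into $O(k^2)$ \emph{tiles} of diameter at most $1/4$.

Call a site in $Q$ \emph{close} if it lies in a range whose center is at distance less than $1/2$ from it. That range contains all sites with the same tile and class. So the close sites have mass $O(k^2L\theta)\le\delta/20$, and we put them in the cover. Let $U$ be the set of sites in $Q$ that lie in some range and are not close. Then $\mu(U)\ge1/5$. For each $u\in U$, fix a range containing $u$, with center $z_u$, and let $\ell_u$ be the line through $u$ and $z_u$.

\smallskip\noindent
\textbf{A metric on lines.} Write a line as $\{x:\langle\nu,x\rangle=h\}$ with $|\nu|=1$. The pair $(\nu,h)$ is unique up to sign. Define
\[
\dist(\ell,\ell')=\min_\pm\max\{|\nu\pm\nu'|,\ |h\pm h'|/k\}.
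\]
This is the quotient of a norm on $\mathbb{R}^3$ by $\pm1$, and it has three properties.
\begin{enumerate}[label=(L\arabic*),noitemsep]
\item A subset of a ball of radius $R$ whose pairwise distances exceed $r$ has at most $(1+2R/r)^3$ members, by comparing volumes.
\item If $\dist(\ell,\ell')\le r$, then each $x\in\ell$ with $|x|\le k$ is within distance $2kr$ of $\ell'$.
\item If $\ell,\ell'$ meet at a point $x$ with $|x|\le k$, at an angle $\phi\le\pi/2$, then $\dist(\ell,\ell')\le2\sin\phi$.
\end{enumerate}

\noindent
\textbf{Choosing $A$.} For $o\in U$, let $B(o,t)=\{u\in U:\dist(\ell_o,\ell_u)\le t\}$. Choose $o$ and $R\ge0$, with $R$ as small as possible, such that $\mu(B(o,R))\ge\beta$.

We have $R>0$. To see this, take the sites $u$ with the same line $\ell_u$, tile and class, and with the same direction from $u$ to $z_u$. The range fixed for the rearmost of them contains them all. So the sites with any one line have mass $O(k^2L\theta)<\beta$.

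By (L1), $B(o,2R)$ is covered by $9^3$ sets $B(u,R/2)$, each of mass less than $\beta$. Hence $\mu(B(o,2R))\le1/2$. Put $r=R/(3k)$. For some $i\in\{0,\dots,k-1\}$, the shell $B(o,R+3(i+1)r)\setminus B(o,R+3ir)$ has mass at most $1/k\le\delta/4$. Put this shell in the cover, and let $A=B(o,R+3ir)$. Then $\beta\le\mu(A)\le1/2$. Each comparison made so far involves a bounded number of square roots, so $A$ is found in polynomial time.

\smallskip\noindent
\textbf{Covering the remaining pairs.} Take an uncovered adjacent pair with $u\in A$ and $u'\notin A$. Then $u'\in U$ and $\dist(\ell_u,\ell_{u'})>3r$. Let $z$ be the center of a range containing both. The walk $z_u,u,z,u',z_{u'}$ consists of four segments, with lengths in $[1/2,1]$. The lines of some two consecutive segments are at distance more than $r$. Let $(b,a,c)$ be the first three consecutive points for which this happens. We call this triple a \emph{bend} with \emph{apex} $a$. The line $ba$ is within distance $2R+2r\le3R$ of $\ell_o$. By (L3), the sine of the angle between $ba$ and $ac$ exceeds $r/2$, so $r<2$.

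Put $\sigma=r/16$ and $r'=\sigma/(32k)$. By (L1), there are $O(k^6)$ lines, called \emph{axes}, such that every line within $3R$ of $\ell_o$ is within $r'$ of an axis. Assign to each bend an axis within $r'$ of $ba$, and use it as the $x$-axis of Cartesian coordinates. Group the bends by the following data:
\begin{itemize}[noitemsep]
\item the axis, the tile of $a$, and the signs of $b_x-a_x$ and $c_y-a_y$;
\item whether $a$ is a site or a center;
\item the class of $a$ if it is a site, and the classes of $b$ and $c$ otherwise.
\end{itemize}
There are $O(k^8L^2)$ groups. We cover the pairs of each group with mass at most $2\theta$.

Fix a group, and reflect the coordinates so that both signs are positive. By (L2), the points $a$ and $b$ of every bend in the group are within $\sigma/16$ of the axis. With $\xi=b-a$ and $\zeta=c-a$, we get $|\xi_y|\le\sigma/8$ and
\[
4\sigma|\xi|\le|\det(\xi,\zeta)|\le|\xi|\,\zeta_y+\sigma/8\le|\xi|(\zeta_y+\sigma/4).
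\]
Thus $\zeta_y\ge2\sigma$, and Lemma~\ref{lem:two} applies to any two bends $(b,a,c)$ and $(b',a',c')$ of the group:
\begin{equation}\label{eq:dom}
g(a')\ge g(a)\quad\Longrightarrow\quad|a'-b|\le1\ \text{ or }\ |a'-c|\le1.
\end{equation}

\textit{Case 1: The apices are sites.} Take the bend $(b,a,c)$ with the least $g(a)$. The points $b$ and $c$ are centers of two ranges containing $a$. All apices have the class of $a$, so by \eqref{eq:dom} they all lie in these two ranges. Each apex is a member of its pair. The apices therefore form a cover of mass at most $2\theta$.

\textit{Case 2: The apices are centers.} Now the pairs to be covered are the pairs $\{b,c\}$. Take the bend whose apex has the largest value of $g$. Its range admits both classes of the group. By \eqref{eq:dom}, this range contains a member of every pair in the group, so it is a cover of mass at most $\theta$. It need not be of any use to other groups, and we simply add it to the cover.

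All groups together add $O(k^8L^2\theta)$ to the mass of the cover. This is at most $\delta/4$ if $c_0$ is small enough, so the whole cover has mass at most $\delta$.
\end{proof}

\subsection{Meeting the Demands Approximately}

We would like to apply Lemma~\ref{lem:sep} to the distribution of price over an optimal solution. The next lemma lists substitutes for this unknown distribution.

\begin{lemma}\label{lem:list}
Let $|Y|\le n$ and $0<\tau<1$. Suppose that a rule assigns to each probability measure $\mu$ on $Y$ at most $J$ subsets of $Y$, called its \emph{tests}. We can list $(2J)^{O(\tau^{-2}\log n)}$ measures, with one call to the rule for each, such that the following holds. For every probability measure $\nu$ on $Y$, some listed $\mu$ satisfies $|\mu(F)-\nu(F)|\le\tau$ for all tests $F$ of $\mu$.
\end{lemma}

\begin{proof}
Start from the uniform measure. A \emph{move} picks a set $F$ that is a current test or the complement of one, multiplies $\mu$ by $1+\tau$ on $F$, and normalizes. List all measures reachable in at most $2\tau^{-2}\ln n$ moves.

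The relative entropy $\sum_u\nu(u)\ln(\nu(u)/\mu(u))$ is nonnegative, and initially at most $\ln n$. If $\mu$ fails a test, then some move has $\nu(F)>\mu(F)+\tau$. This move lowers the relative entropy by
\[
\nu(F)\ln(1+\tau)-\ln(1+\tau\mu(F))\ge\tau(\nu(F)-\mu(F))-\tau^2/2>\tau^2/2.
\]
So such moves lead to a listed measure that passes all its tests.
\end{proof}

\begin{proposition}\label{prop:bi}
Let $\eps,\gamma\in(0,1)$, and consider a covering instance with prices as in Observation~\ref{obs:prices}. Given an integer $W$ that is the price of some feasible set, we can find $S\subseteq X$ with
\[
w(S)\le(1+\eps)W\quad\text{and}\quad|S\cap E_z|\ge(1-\gamma)d(z)\ \text{ for all }z,
\]
in time $2^{(K\log n/(\eps\gamma))^{O(1)}}$.
\end{proposition}

\begin{proof}
Let $h(0)=0$, and let $h(W)=1+\ln W/\ln(1/(1-\beta/2))$ for $W\ge1$. Let $H\ge1$ be an integer upper bound on $h(w(X))$, with $H=O(\log(n/\eps))$. A class consists of the sites of one type and one price, so $L=KT$. Set
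\[
\delta=\frac{\beta\eps}{8H},\qquad\theta=\frac{c_0\delta^9}{L^2},\qquad\tau=\frac{\gamma\theta}{20TH^2},\qquad B(W)=(1+2\delta)^{h(W)}W.
\]
Then $\tau\le\theta/4\le\delta$, and $B(W)\le(1+\eps)W$ for all $W\le w(X)$.

A \emph{subproblem} consists of a set $Y\subseteq X$, an integer $W$, and constraints of two kinds. Let $E_z^t$ and $E_z^{\le t}$ be the sets of sites in $E_z\cap Y$ of price exactly $w_t$ and at most $w_t$, with $E_z^{\le0}=\emptyset$. Define $\hat E_z^{\le t}$ in the same way, and note that it is a range.
\begin{itemize}[noitemsep]
\item An \emph{active} constraint $(z,t,d)$, with real $d\ge0$, asks for at least $d$ sites of $E_z^{\le t}$.
\item A \emph{passive} constraint $(F,t,d)$, with real $d$, asks for at least $d$ sites of $F$. Here $F\subseteq Y$ contains only sites of price $w_t$.
\end{itemize}
Each client gives rise to at most one active constraint and at most $T$ passive ones. A \emph{witness} is a set $O\subseteq Y$ of price exactly $W$ that satisfies all the constraints. An \emph{answer} is a set $S\subseteq Y$ such that
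\begin{enumerate}[label=(A\arabic*),noitemsep]
\item $w(S)\le B(W)$;
\item $|S\cap F|\ge d-4\tau h(W)B(W)/w_t$ for each passive $(F,t,d)$;
\item $|S\cap E_z^{\le t}|\ge(1-\gamma h(W)/H)\,d$ for each active $(z,t,d)$.
\end{enumerate}
We show how to find an answer whenever a witness exists. The proposition is the case of $Y=X$ with the active constraints $(z,T,d(z))$.

\paragraph{Algorithm.} If $W=0$, the only candidate is $\emptyset$. Otherwise we generate candidates as follows. We return any candidate that is an answer, and report failure if there is none.

\begin{enumerate}[label=Step \arabic*,leftmargin=15mm]
\item For each $u\in Y$ with $\theta W/4<w(u)\le W$, recurse on $Y\setminus\{u\}$ and $W-w(u)$. In this call, lower by $1$ the demand of each constraint containing $u$, but not below $0$. Add $u$ to the result.

\item For each measure $\mu$ in the list described below, perform Steps 3 and 4.

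\item For each active $(z,t,d)$, let $s\le t$ be the largest index with $\mu(\hat E_z^{\le s})\le\theta$. If $s<t$, put
\[
d^*=\max\Bigl\{d,\frac{\theta W}{2w_{s+1}}\Bigr\},\qquad a_i=\frac{(\mu(E_z^i)-\tau)W}{w_i}\quad(s<i\le t).
\]
Replace the constraint by the passive constraints $(E_z^i,i,a_i)$ and the active constraint $(z,s,d')$, where
\[
d'=\max\Bigl\{0,\ d^*-\sum_{i=s+1}^t\Bigl(a_i+\frac{2\tau W}{w_i}\Bigr)\Bigr\}.
\]
Note that $d'\le d^*$. All active ranges now have mass at most $\theta$.

\item Apply Lemma~\ref{lem:sep} to the active ranges, obtaining $Y_1,Z,Y_2$. Form two subproblems on $Y_1\cup Z$ and $Y_2\cup Z$. Give each active constraint to one subproblem that contains its range. Split each passive $(F,t,d)$ into $F_1=F\setminus Y_2$ and $F_2=F\cap Y_2$, and give $(F_i,t,(\mu(F_i)-\tau)W/w_t)$ to subproblem $i$. Recurse with all pairs of integers $0\le W_1,W_2\le(1-\beta/2)W$. The union of the two results is a candidate.
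\end{enumerate}

The list in Step 2 comes from Lemma~\ref{lem:list}. If some site has $\mu$-mass more than $\theta$, then the tests of $\mu$ are just the singletons, and we skip $\mu$ in Step 2. Otherwise its tests are the singletons, all sets $\hat E_z^{\le t}$ and $E_z^t$, and the sets $Y_1,Z,Y_2,F_1,F_2$ that Steps 3 and 4 produce from $\mu$. There are $O(nT)$ tests.

\paragraph{Correctness.} We use induction on $W$. Let $O$ be a witness. If $W=0$, then $O=\emptyset$ is an answer. If some $u\in O$ has $w(u)>\theta W/4$, then $O\setminus\{u\}$ is a witness for the call in Step 1. Adding $u$ to an answer for that call gives an answer, because $h$ is nondecreasing.

Otherwise, let $\nu(u)=w(u)/W$ on $O$ and $\nu(u)=0$ elsewhere. Every site has $\nu$-mass at most $\theta/4$. Take a listed $\mu$ that agrees with $\nu$ within $\tau$ on all its tests. The singleton tests show that $\mu$ is not skipped. If a test $F$ contains only sites of price $w_t$, then $|O\cap F|=\nu(F)W/w_t$, and hence
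\begin{equation}\label{eq:count}
\frac{(\mu(F)-\tau)W}{w_t}\le|O\cap F|\le\frac{(\mu(F)+\tau)W}{w_t}.
\end{equation}

Consider a constraint replaced in Step 3. We have $\mu(\hat E_z^{\le s+1})>\theta$, and $E_z$ omits at most one site of $\hat E_z$. So $\nu(E_z^{\le s+1})\ge\theta-\tau-\theta/4\ge\theta/2$. These sites have price at most $w_{s+1}$, which gives $|O\cap E_z^{\le t}|\ge d^*$. By \eqref{eq:count}, $O$ satisfies the new constraints.

Let $O_i=O\cap(Y_i\cup Z)$ and $W_i=w(O_i)$. The tests give
\[
W_i\le(1-\beta+\delta+2\tau)W\le(1-\beta/2)W,\qquad W_1+W_2\le(1+2\delta)W.
\]
So Step 4 tries this pair, and by \eqref{eq:count} each $O_i$ is a witness for its subproblem. By induction we obtain answers $S_1$ and $S_2$. Let $S=S_1\cup S_2$. Since $h(W_i)\le h(W)-1$, we have $B(W_1)+B(W_2)\le B(W)$. This proves (A1).

Take any passive $(F,t,d)$ that is present after Step 3. The sets $F_1$ and $F_2$ are disjoint. By \eqref{eq:count}, their demands sum to at least $|O\cap F|-4\tau W/w_t\ge d-4\tau W/w_t$. The two answers lose at most $4\tau(h(W)-1)B(W)/w_t$ in total. This proves (A2), also for the constraints created in Step 3.

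An active constraint that was not replaced satisfies (A3) by induction. For one that was replaced, (A2) gives $|S\cap E_z^i|\ge a_i-8\tau HW/w_i$ for $s<i\le t$. Induction gives $|S\cap E_z^{\le s}|\ge d'-\gamma(h(W)-1)d^*/H$. Summing, we get
\[
|S\cap E_z^{\le t}|\ge d^*-\frac{10\tau HTW}{w_{s+1}}-\frac{\gamma(h(W)-1)}{H}d^*\ge\Bigl(1-\frac{\gamma h(W)}{H}\Bigr)d^*.
\]
The last step uses $W/w_{s+1}\le2d^*/\theta$ and the choice of $\tau$. As $d^*\ge d$, (A3) follows.

\paragraph{Running time.} Every recursive call multiplies $W$ by at most $1-\theta/4$, so the depth is $O(H/\theta)$. A call makes at most $n+(W+1)^2(2nT)^{O(\tau^{-2}\log n)}$ recursive calls. The numbers $H$, $T$, $1/\theta$ and $1/\tau$ are all polynomial in $K\log n/(\eps\gamma)$.
\end{proof}

\subsection{Meeting the Demands Exactly}

Even a small shortfall can be expensive to repair if the only cheap sites are already in use. We avoid this by first taking the sites that are nearly indispensable. The argument uses no geometry.

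\begin{lemma}\label{lem:slack}
Let $\eps\in(0,1)$ and $\eta=\eps/8$. Given $\OPT$, we can compute in polynomial time a vector $x\in[0,1]^X$ with $x(E_z)\ge d(z)$ for all $z$ and $\sum_uw(u)x_u\le\OPT$, such that the set $A=\{u:x_u>1-\eta\}$ satisfies $w(A\setminus O)\le\eps\,\OPT$ for every optimal solution $O$.
\end{lemma}

\begin{proof}
Let $\varphi(t)=\max\{0,t-1+2\eta\}$. Among the vectors satisfying the stated constraints, let $x$ minimize $\sum_uw(u)\varphi(x_u)$. This is a linear program. The vector $x'=(1-\eta)x+\eta\mathbf{1}_O$ is feasible for it, and we compare the two.

For $u\in A\setminus O$ we have $x'_u\ge1-2\eta$, so $\varphi$ drops by $\eta x_u\ge\eta/2$. For $u\in O$, the value of $\varphi$ can rise only if $x'_u>1-2\eta$. This implies $1-x_u<4\eta$, so the rise is at most $4\eta^2$. At all other sites $\varphi$ does not rise. Minimality of $x$ gives $(\eta/2)\,w(A\setminus O)\le4\eta^2\,\OPT$.
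\end{proof}

We also use a standard bound for weighted set multicover in which each set may be chosen once. With at most $n$ demands, the greedy algorithm pays at most $1+\ln n$ times the optimum of the linear relaxation with variables in $[0,1]$; see \cite{RV} and \cite[Section~13.2]{Vaz}.

\begin{theorem}\label{thm:qptas}
For every $\eps\in(0,1)$, \PD\ on $K$-type unit disk networks with $n$ agents can be approximated within $1+\eps$ in deterministic time $2^{(K\log n/\eps)^{O(1)}}$. The same holds, with $K=1$, for \UDM\ with $n$ disks and clients.
\end{theorem}

\begin{proof}
Pass to the covering instance and apply Observation~\ref{obs:prices}. Let $O$ be an optimal solution. We guess the integer $\OPT$, compute $x$ and $A$ by Lemma~\ref{lem:slack}, and guess the integer $w(O\setminus A)$. There are polynomially many guesses, and we return the cheapest feasible set found.

Take all of $A$. The remaining demands are $d'(z)=\max\{0,d(z)-|A\cap E_z|\}$, and $O\setminus A$ meets them. Also $x(E_z\setminus A)\ge d'(z)$. Choose $\gamma=\eps\eta/\lceil1+\ln n\rceil$, and apply Proposition~\ref{prop:bi} to $X\setminus A$. We obtain $S$ with $w(S)\le(1+\eps)w(O\setminus A)$, and each client lacks at most $\gamma d'(z)$ sites.

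Suppose that $z$ still lacks a site, so that $|S\cap E_z|<d'(z)$. Since $x_u\le1-\eta$ outside $A$,
\[
x\bigl(E_z\setminus(A\cup S)\bigr)\ge d'(z)-(1-\eta)|S\cap E_z|\ge\eta\,d'(z).
\]
Hence $(\gamma/\eta)x$, restricted to the unused sites, is a fractional solution for all that is lacking. Its coordinates lie in $[0,1]$. The greedy algorithm therefore completes the solution at price at most $(1+\ln n)(\gamma/\eta)\OPT\le\eps\,\OPT$.

The total price is at most
\[
w(A\cap O)+w(A\setminus O)+(1+\eps)w(O\setminus A)+\eps\,\OPT\le(1+3\eps)\OPT.
\]
Rescaling $\eps$ by a constant proves the theorem.
\end{proof}

\section{Conclusion}

We showed that priced illusion elimination in unit disk networks with polylogarithmically many types, and weighted multicover with unit disks, can be approximated arbitrarily well in quasi-polynomial time. Neither problem has a PTAS unless $3$-SAT can be solved in time $2^{m^{2/3}\polylog m}$. Our two bounds do not match in the power of $\log n$. The separator theorem also uses equal radii in an essential way, and we claim nothing for unequal radii. We leave two questions. First, what is the right power of $\log n$ for a fixed $\eps$? Second, does the separator theorem hold for translates of an arbitrary convex body in the plane?

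\end{document}
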